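# A Short Proof of the Guarantees for Differentially Private Regularized Stochastic Convex Optimization with Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xie et al. (2025) study a differentially private (DP) proximal gradient method built on Holland's robust mean estimator, and bound its excess population risk by $\tilde O(pT^{1/4}/\sqrt{n\epsilon}+T^{-1/2})$. We give a self-contained elementary proof of their gradient, risk, and privacy guarantees. The gradient of a smooth loss has bounded increments, so its heavy tails need attention at only one parameter value. One scalar Chernoff bound then replaces the PAC-Bayesian analysis of the estimator. Privacy follows from one pointwise inequality for a likelihood ratio. Our bounds make explicit a dependence on the diameter and the confidence level that the printed gradient bound omits, and examples show that this dependence cannot be dropped.

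*Key words and phrases:* Error bound, heavy tails, privacy amplification, proximal gradient descent, soft truncation.

## 1. Introduction

A private gradient method must limit the influence of each record. For heavy-tailed data this is done by truncating gradients. The analysis must then control the truncation bias, the dependence caused by reusing data, and the privacy loss over many subsampled steps.

Let $D=\{z_1,\dots,z_n\}$ be an i.i.d. sample from a distribution $\mathcal D$, and consider
$$\min_{\beta\in\mathbb R^p}F_{\mathcal D}(\beta),\qquad F_{\mathcal D}=L_{\mathcal D}+g,\qquad L_{\mathcal D}(\beta)=\mathbb E[\ell(\beta,z)],\tag{1.1}$$
with a smooth convex loss $\ell$ and a convex penalty $g$. The strongest result of Xie et al. (2025) is their Theorem 3, together with its Corollary 2. Both concern their Algorithm 4, run for $T$ steps with batches of size $m$.

In the notation of Section 3, their theorem says that, with probability at least $1-\zeta$, the private gradient has error
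$$O\Big[\sqrt{p\tau\log^{1/2}(\delta^{-1})\{\log(p\zeta^{-1})+p\log(\Delta\sqrt m)\}/(m\epsilon)}\Big]\tag{1.2}$$
uniformly in $\beta$. Their corollary says that, for $T$ of order $n^2/m^2$, the algorithm is $(\epsilon,\delta)$-DP and, with the same probability, has excess risk
$$\tilde O\big\{T^{-1/2}+p\log^{1/4}(\delta^{-1})\log^{1/2}(\zeta^{-1})T^{1/4}/\sqrt{n\epsilon}\big\}.\tag{1.3}$$

We make three contributions.

(1) We prove (1.2) and (1.3) for the same algorithm (Corollaries 1 and 2). We use only three facts about the Holland truncation: it is bounded, it is Lipschitz, and it differs from the identity by a quadratic term.

(2) We prove the privacy guarantee directly (Proposition 1), without citing an amplification or composition theorem.

(3) We make precise what the constant in (1.2) depends on. The bound holds when the diameter, smoothness, moment bound, and confidence level are treated as constants. It is false with a constant independent of $\Delta$ or of $\zeta$ (Section 6). After a change of truncation scale, it holds with a constant independent of both.

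All technical lemmas and proofs appear in the supplementary material that follows Section 7.

## 2. Related Work

Holland (2019) analyzed his estimator in three steps: a pointwise bound from the PAC-Bayesian method of Catoni and Giulini (2017), a computation of its Lipschitz constant, and a covering argument. Wang et al. (2020) brought this analysis to private optimization, and Xie et al. (2025) build on both papers. Kamath et al. (2022) pointed out that, with the scale used by Wang et al., the uniform bound has order $p^{3/2}$ rather than $p$. Hu et al. (2022) noted the difficulty of uniform bounds for this estimator and split the data to avoid them.

We keep the covering argument but apply it only to bounded increments, which avoids the extra factor $\sqrt p$. The ingredients are classical. Truncation followed by Bernstein's inequality appears in Bubeck et al. (2013), and truncated means were used for privacy by Barber and Duchi (2014). Separating the gradient at one point from its increments is a standard device, used for example by Chen et al. (2017) under sub-exponential assumptions. Our Proposition 2 is the usual perturbed proximal gradient inequality (Atchadé et al., 2017).

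For privacy, Xie et al. invoke the moments accountant of Abadi et al. (2016). Its difficult part is a one-step moment bound, versions of which were also proved by Bun et al. (2018), Wang et al. (2019), Mironov et al. (2019), and Steinke (2022). Mironov et al., for example, reduce to one dimension, compare the two directions of the divergence, split an integral, and treat its tail by cases. From this literature we take the coupling of batches, the second-order Taylor expansion, and the passage from moments to privacy. Applying the lemma of Hoeffding (1963) inside the Taylor remainder makes those four steps unnecessary, at the price of larger constants.

The supplement of Xie et al. was not available to us, so these comparisons refer to their main text and to the other papers cited here.

## 3. Preliminaries

### 3.1 Stochastic proximal gradient descent

Given a fixed $\beta_0$ with $g(\beta_0)<\infty$, step sizes $\gamma_t>0$, and gradient estimates $v_t$, stochastic proximal gradient descent (SPGD) computes
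$$\beta_{t+1}=\operatorname*{arg\,min}_{b\in\mathbb R^p}\Big\{g(b)+\frac{\|b-\beta_t+\gamma_tv_t\|^2}{2\gamma_t}\Big\},\qquad \bar\beta^T=\frac1T\sum_{t=1}^T\beta_t.\tag{3.1}$$
Our estimates have the form $v_t=\nabla\widehat L_t(\beta_t)$, where
$$\nabla\widehat L_t(\beta)=\frac1m\sum_{i\in B_t}h(\beta,z_i)+\xi_t.\tag{3.2}$$
Here $h$ is a truncated gradient, $B_t$ is a uniform $m$-subset of $[n]$, and $\xi_t\sim\mathcal N(0,\sigma^2I_p)$. The batches, the noise vectors, and the data are independent.

### 3.2 Differential privacy

**Definition 1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(D)\in\mathcal O]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in\mathcal O]+\delta$$
for every event $\mathcal O$, whenever $D'$ is obtained from $D$ by replacing one record.

Except in Example 3, we take
$$0<\delta<1,\qquad 0<\epsilon\le\min\{1/3,\log(\delta^{-1})\}.\tag{3.3}$$
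For $\delta\le0.7$, this just says $\epsilon\le1/3$. Put $\kappa=\epsilon/\sqrt{\log(\delta^{-1})}$. The accuracy results use (3.3) only through its consequence $\kappa\le1$.

### 3.3 Assumptions

We keep the labels of Xie et al. and, as they do, take $\nabla L_{\mathcal D}=\mathbb E[\nabla\ell]$.

(A1) The penalty $g\ge0$ is proper, convex, and lower semicontinuous. Each $\ell(\cdot,z)$ is convex and continuously differentiable.

(A2) The set $\mathcal B=\{g<\infty\}$ is closed, with diameter $\Delta<\infty$.

(A3) $\nabla L_{\mathcal D}$ is $K_1$-Lipschitz on $\mathcal B$.

(A4) Each $\nabla\ell(\cdot,z)$ is $K_2$-Lipschitz on $\mathcal B$.

(A6) $\mathbb E[\{\nabla_j\ell(\beta,z)\}^2]\le\tau$ for all $\beta\in\mathcal B$ and $j\in[p]$.

Let $\beta^*$ minimize (1.1). Fix $0<\zeta\le1/2$ and write
$$\lambda=\log(\zeta^{-1}),\qquad A=K_2\Delta/\sqrt\tau,\qquad u=\log(5p/\zeta),\qquad H=u+p\log(3+2A\sqrt m).$$
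A fixed $\zeta\in(1/2,1)$ would change only the numerical constants below.

## 4. DP SPGD with a General Truncation

The privacy guarantee requires only that $h$ be bounded.

**Proposition 1.** *There is an absolute constant $c\in(0,1)$ such that (3.1)–(3.2) is $(\epsilon,\delta)$-DP whenever $\|h\|\le m\sigma\kappa/2$ everywhere and $1\le T\le cn^2/m^2$.*

**Remark 1.** We read the condition $T=O(n^2/m^2)$ of Xie et al. in this sense. Its constant has to be specified because their noise level does not grow with $T$.

The utility guarantee is deterministic.

**Proposition 2.** *Assume (A1)–(A3), let the step sizes be non-increasing, and put $e_t=v_t-\nabla L_{\mathcal D}(\beta_t)$. Then*
$$F_{\mathcal D}(\bar\beta^T)-F_{\mathcal D}(\beta^*)\le\frac{\Delta^2}{2T\gamma_{T-1}}+\frac1T\sum_{t=0}^{T-1}\Big\{\frac{\Delta^2}2(K_1-\gamma_t^{-1})_++\Delta\|e_t\|\Big\}.$$

Taking $\gamma_t\le1/K_1$ and then expectations recovers Theorem 1 of Xie et al.

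## 5. DP SPGD with the Holland Estimator

### 5.1 The algorithm

Let $\phi(x)=\int_0^x(1-y^2/2)_+\,dy$ be the Catoni–Giulini truncation. Holland's estimator is the sample average of
$$\psi(x)=s\,\mathbb E_\eta\big[\phi\{x(1+\eta)/s\}\big],\qquad\eta\sim\mathcal N(0,1/\nu),\quad\nu=\sqrt\lambda.$$

> **Algorithm 1** DP SPGD (Holland)
>
> **Input:** $D$, $T$, $(\gamma_t)$, $m$, $\zeta$, $(\epsilon,\delta)$, and a scale $s>0$
>
> Set $h_j(\beta,z)=\psi(\nabla_j\ell(\beta,z))$ for $j\in[p]$, and $\sigma=4s\sqrt{2p}/(3m\kappa)$.
>
> Run (3.1)–(3.2) for $t=0,\dots,T-1$.
>
> **Output:** $\bar\beta^T$

With $s=\sqrt{m\kappa\tau}/\lambda$, this is exactly Algorithm 4 of Xie et al., who write $\psi$ in closed form.

### 5.2 Gradient error and excess risk

**Theorem 1.** *Assume (A2), (A4), and (A6). For any $s>0$, let*
$$\mathcal E=\sqrt p\,\Big[\frac\tau s+\frac{su}m+16\sqrt{\frac{\tau H}m}+2\min(s,K_2\Delta)\min\Big(2,\frac Hm\Big)\Big]+2\sigma\sqrt H.$$
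*Then, for each $t$ and every $y\ge1$,*
$$\mathbb P\Big[\sup_{\beta\in\mathcal B}\|\nabla\widehat L_t(\beta)-\nabla L_{\mathcal D}(\beta)\|>y\mathcal E\Big]\le\zeta e^{1-y}.$$

In particular, the uniform error is at most $\mathcal E$ with probability at least $1-\zeta$. To compare this with (1.2), put
$$r=\sqrt{\frac{p\tau}{m\kappa}}=\sqrt{\frac{p\tau\log^{1/2}(\delta^{-1})}{m\epsilon}},\qquad\omega=A\min\big(1,\sqrt{H/m}\big).$$

**Corollary 1.** *(a) For the scale $s=\sqrt{m\kappa\tau}/\lambda$ of Xie et al.,*
$$\mathcal E\le(26+4\omega)\,r\sqrt H+r\lambda.$$
*(b) For the scale $s=\sqrt{m\kappa\tau/H}$, we have $\mathcal E\le24\,r\sqrt H$.*

**Remark 2.** The quantity $r\sqrt H$ is the rate (1.2). Indeed, $H$ is at most a multiple of the expression in braces there, and the multiple depends only, and logarithmically, on $K_2/\sqrt\tau$. Here $\log(\Delta\sqrt m)$ is read as at least $1$.

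Since $\omega\le A$, part (a) proves Theorem 3 of Xie et al. for all $m$ and $p$, with $K_2,\Delta,\tau,\zeta$ treated as constants. If $m\ge A^2H$ and $\lambda^2\le H$, it gives $\mathcal E\le31\,r\sqrt H$. Part (b) needs neither condition.

**Corollary 2.** *Algorithm 1 is $(\epsilon,\delta)$-DP for $1\le T\le cn^2/m^2$. Under (A1)–(A4) and (A6), let $\gamma_t=\gamma/\sqrt{\max(t,1)}$ with any $\gamma>0$. Then, for every $T$, with probability at least $1-\zeta$,*
$$F_{\mathcal D}(\bar\beta^T)-F_{\mathcal D}(\beta^*)\le\Big(\frac1{2\gamma}+\frac{\gamma K_1^2}4\Big)\frac{\Delta^2}{\sqrt T}+2\Delta\mathcal E.\tag{5.1}$$
*For $\gamma=K_1$, $T=\lfloor cn^2/m^2\rfloor\ge1$, and either scale in Corollary 1, this gives (1.3).*

**Remark 3.** With scale (b), the $\tilde O$ hides only logarithms and functions of $\Delta,\tau,K_1$, as in Xie et al. The same is true with scale (a) once $m\ge A^2H$. For smaller $m$, scale (a) also incurs the factor $1+\omega\le1+A$, and we do not remove this dependence on $K_2$. The term $r\lambda$ is absorbed when $\lambda\le p$, and otherwise costs at most a factor $\log^{1/2}(\zeta^{-1})$.

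## 6. Examples

These examples explain the qualifications above and are not used in the proofs. In each, $\tau=1$, $g$ is the convex indicator of $\mathcal B$, and $s$ is the scale of Xie et al. Because $\phi$ is odd and non-decreasing, pairing $\eta$ with $-\eta$ shows that $\psi\ge0$ on $[0,\infty)$. It also shows that $\psi(s)/s$, which depends only on $\zeta$, is positive.

**Example 1 (dependence on $\zeta$).** Fix $\epsilon,\delta$. Let $\mathcal B=[0,1]$, $\ell(\beta,z)=z\beta$, and $m=\lceil\lambda^2/\kappa\rceil$, so that $s\ge1$. Let $z=2s$ with probability $1/(4s^2)$ and $z=0$ otherwise. Then $\mathbb Ez^2=1$, $\nabla L_{\mathcal D}=1/(2s)$, and $\mathbb E\psi(z)\le1/(4s)$.

By Markov's inequality, the batch average of $\psi$ is at most $3/(8s)$ with probability at least $1/3$. Independently, $\xi_t\le0$ with probability $1/2$. So the error is at least $1/(8s)=r\lambda/8$ with probability at least $1/6$. As $\zeta\to0$, the rate (1.2) is only $O(r\sqrt\lambda)$.

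**Example 2 (dependence on $\Delta$).** Fix $\epsilon,\delta$ and $\zeta=0.1$. Let $p=3k$ and $m=k^2$, so that $s\asymp k$ and $s^2\le m$. Write $\beta=(b_1,\dots,b_k,w)$ with $b_j\in\mathbb R^2$ and $w\in\mathbb R^k$, and let $\mathcal B=\{\max_j\|b_j\|\le1,\ w=0\}$. Let $z=(J,\theta)$ be uniform on the product of $[k]$ and the unit circle, and set
$$\ell(\beta,z)=s\,f(\langle\theta,b_J\rangle+w_1+\dots+w_k).$$
Here $f'$ is $0$ below $\cos(\pi/m)$, is $1$ above $1$, and is linear in between. At each $\beta\in\mathcal B$, every gradient coordinate is bounded by $s$ and is nonzero with probability at most $1/m$. Thus (A6) holds.

With probability at least $1-ke^{-k}$, the batch contains a record $(j,\theta_j)$ for every $j$. At the point with all $b_j=\theta_j$, each $w$-coordinate of the error before noise is at least $\{k\psi(s)-s\}/m\asymp1$. The $w$-coordinates of the noise have a non-negative sum with probability $1/2$. So, for large $k$, the uniform error is at least a constant times $\sqrt k$ with probability at least $1/3$.

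The loss has smoothness constant $M=O(k^6)$. Replacing it by $M\ell(\beta/M,z)$ on $M\mathcal B$ preserves the error and gives $K_1=K_2=1$ and $\log\Delta=O(\log k)$. The rate (1.2) is then only $O(\sqrt{\log k})$.

**Example 3 (the range of $\delta$).** Fix $\epsilon,\zeta,c$, and let $\delta=1-a$ with $a\to0$. Take $\mathcal B=[-1,1]$, $\ell=z\beta$, $\beta_0=0$, $\gamma=m=1$, $n=\lceil\log^2a\rceil$, and $T=\lfloor cn^2\rfloor$. Then $s\asymp a^{-1/4}$ and $\sigma\asymp a^{1/4}$. Let $D=(s,0,\dots,0)$ and $D'=(0,\dots,0)$.

With probability $1-o(a)$, the first record is sampled at some step and all $|\xi_t|\le a^{1/8}$. On this event, all iterates under $D'$ lie within $Ta^{1/8}=o(1/T)$ of zero. Under $D$, all are at most $Ta^{1/8}$ and one equals $-1$. Hence $\{\bar\beta^T\le-1/(2T)\}$ has probability $1-o(a)$ under $D$ and $o(a)$ under $D'$, which violates $(\epsilon,1-a)$-DP. The admissible $\epsilon$ must therefore shrink as $\delta\to1$, as it does in (3.3).

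## 7. Discussion

The Gaussian smoothing in Holland's estimator plays no role in our argument beyond Lemma 1 below. Plain clipping to $[-2\sqrt2s/3,\,2\sqrt2s/3]$ also satisfies that lemma, so it has the same guarantees. We have not optimized $c$, and a numerical accountant remains preferable for calibrating noise in practice. We leave open whether the factor $1+\omega$ can be removed from the risk bound under the original scale, since Example 2 concerns only the uniform gradient error.

## Supplementary Materials

### S1. Technical lemmas

**Lemma 1.** *We have $\psi(0)=0$ and, for all $x,x'$,*
$$|\psi(x)|\le2\sqrt2s/3\le s,\qquad|\psi(x)-\psi(x')|\le2|x-x'|,\qquad|\psi(x)-x|\le x^2/s.$$

*Proof.* The function $\phi$ is $1$-Lipschitz and bounded by $2\sqrt2/3$. Also $|1-\phi'(x)|=\min(x^2/2,1)\le|x|/\sqrt2$, so $|\phi(x)-x|\le x^2/(2\sqrt2)$. Average these bounds over $\eta$, using $\mathbb E(1+\eta)=1$ and $\mathbb E(1+\eta)^2\le1+(\log2)^{-1/2}<2\sqrt2$. ∎

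**Lemma 2 (Bernstein's inequality).** *Let $\bar Y$ be the mean of $m$ independent copies of $Y$, where $|Y|\le b$ and $\mathbb EY^2\le v$. For $x>0$, with probability at least $1-2e^{-x}$,*
$$|\bar Y-\mathbb EY|\le2\sqrt{vx/m}+b\min(2,x/m).$$

*Proof.* Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\mathbb Ee^{\pm\theta(Y-\mathbb EY)}\le e^{\theta^2v}$ for $0<\theta\le1/b$. By Markov's inequality, the deviation is at most $\theta v+x/(m\theta)$ with the stated probability. Take $1/\theta=b+\sqrt{mv/x}$, and note that the deviation never exceeds $2b$. ∎

**Lemma 3.** *Let $P_0,P_1,P_2$ be the densities of $\mathcal N(a_k,I_p)$, $k=0,1,2$, with all $\|a_k-a_l\|\le\kappa$. For $q\in[0,1]$, put*
$$P=(1-q)P_0+qP_1,\qquad Q=(1-q)P_0+qP_2.$$
*If $2\le\alpha\le\kappa^{-2}$, then $\mathbb E_Q(P/Q)^\alpha\le\exp(C_0\alpha^2q^2\kappa^2)$, where $C_0$ is an absolute constant.*

*Proof.* Define $V\ge0$ by $e^{\kappa V}=\max_kP_k/\min_kP_k$. Under each $P_j$, the variable $\kappa^{-1}\log(P_k/P_l)$ is normal, with variance at most $1$ and mean $(\|a_j-a_l\|^2-\|a_j-a_k\|^2)/(2\kappa)\in[-\kappa/2,\kappa/2]$.

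Thus $V\le\kappa/2+G$, where $G$ is the largest absolute value of three centered normal variables with variances at most $1$. Since $V^2\le\kappa^2+4G^2/3$ and $\kappa^2\le1/2$,
$$\mathbb E_Qe^{V^2/3}\le e^{1/6}\cdot3\,(1-8/9)^{-1/2}\le11.$$

Let $W=P/Q-1$. Then $\mathbb E_QW=0$ and $|W|\le q(e^{\kappa V}-1)$. Therefore
$$|W|\le q\kappa Ve^{\kappa V},\qquad1+|W|\le1-q+qe^{\kappa V}\le e^{q\kappa V+\kappa^2V^2/8}.$$
The last step is Hoeffding's lemma: the second derivative of $a\mapsto\log(1-q+qe^a)$ is at most $1/4$. With $x=\alpha q\kappa$, Taylor's theorem and $\alpha\kappa^2\le1$ give the pointwise bound
$$(1+W)^\alpha-1-\alpha W\le\tfrac12\alpha^2W^2(1+|W|)^\alpha\le\tfrac12x^2V^2e^{2\kappa V+xV+V^2/8}\le12e^3x^2e^{6x^2}e^{V^2/3}.$$
The final inequality uses $V^2\le24e^{V^2/24-1}$, $2\kappa V\le4+V^2/8$, and $xV\le6x^2+V^2/24$. Taking expectations,
$$\mathbb E_Q(P/Q)^\alpha\le1+132e^3x^2e^{6x^2}\le e^{C_0x^2},\qquad C_0=6+132e^3.\qquad∎$$

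### S2. Proofs of the main results

**Proof of Proposition 1.** Put $c=1/(9C_0)$ and $q=m/n$, so that $q<1$. Let $D$ and $D'$ differ in record $i$. Generate each batch by drawing a uniform $m$-subset of $[n]\setminus\{i\}$, marking a uniform element of it, and replacing that element by $i$ with probability $q$. This gives a uniform $m$-subset of $[n]$. Condition on all the initial subsets and marks, whose law does not depend on the data.

Given $v_0,\dots,v_{t-1}$, the point $\beta_t$ is fixed, and changing one record in the batch moves the mean of $v_t/\sigma$ by at most $\kappa$. The conditional densities of $v_t/\sigma$ under $D$ and $D'$ therefore form a pair $P,Q$ as in Lemma 3.

Let $d=\log(\delta^{-1})$ and $\alpha=1+2d/\epsilon$. By (3.3), $3\le\alpha\le3d/\epsilon$, so $\alpha\kappa^2\le3\epsilon\le1$ and $\alpha^2\kappa^2\le9d$. Let $\Lambda$ be the likelihood ratio of $(v_0,\dots,v_{T-1})$ under $D$ against $D'$. Applying Lemma 3 at each step gives
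$$\mathbb E_{D'}\Lambda^\alpha\le e^{9C_0Tq^2d}\le e^d.$$
Integrate $\Lambda\le e^\epsilon+e^{-(\alpha-1)\epsilon}\Lambda^\alpha$ over any event $\mathcal O$ to obtain
$$\mathbb P_D[\mathcal O]\le e^\epsilon\,\mathbb P_{D'}[\mathcal O]+e^{-2d}e^d=e^\epsilon\,\mathbb P_{D'}[\mathcal O]+\delta.$$
Finally, average over the subsets and marks, and note that $\bar\beta^T$ is a function of $(v_t)$. ∎

**Proof of Proposition 2.** The optimality condition in (3.1), and the smoothness and convexity of $L_{\mathcal D}$, give
$$g(\beta_{t+1})-g(\beta^*)\le\langle\gamma_t^{-1}(\beta_t-\beta_{t+1})-v_t,\ \beta_{t+1}-\beta^*\rangle,$$
$$L_{\mathcal D}(\beta_{t+1})-L_{\mathcal D}(\beta^*)\le\langle\nabla L_{\mathcal D}(\beta_t),\beta_{t+1}-\beta^*\rangle+\tfrac12K_1\|\beta_{t+1}-\beta_t\|^2.$$
With $R_t=\|\beta_t-\beta^*\|^2\le\Delta^2$, their sum yields
$$F_{\mathcal D}(\beta_{t+1})-F_{\mathcal D}(\beta^*)\le\frac{R_t-R_{t+1}}{2\gamma_t}+\frac{K_1-\gamma_t^{-1}}2\|\beta_{t+1}-\beta_t\|^2+\Delta\|e_t\|.$$
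Summation by parts gives $\sum_t(R_t-R_{t+1})/\gamma_t\le\Delta^2/\gamma_{T-1}$. Average over $t$ and use the convexity of $F_{\mathcal D}$. ∎

**Proof of Theorem 1.** The records in $B_t$ are i.i.d., because $B_t$ is independent of $D$. By Lemma 1, $h_j$ is $2K_2$-Lipschitz in $\beta$, and
$$|h_j|\le s,\qquad\mathbb Eh_j^2\le4\tau,\qquad|\mathbb Eh_j-\nabla_jL_{\mathcal D}|\le\tau/s.\tag{S.1}$$
Let $Z_j(\beta)=m^{-1}\sum_{i\in B_t}h_j(\beta,z_i)-\mathbb Eh_j(\beta,z)$, which is $4K_2$-Lipschitz.

*One point.* By Lemma 2 with $x=yu$, outside an event of probability $2pe^{-yu}$,
$$|Z_j(\beta_0)|\le y\big(4\sqrt{\tau u/m}+su/m\big)\quad\text{for all }j.\tag{S.2}$$

*Increments.* The variable $h_j(\beta,z)-h_j(\beta_0,z)$ is bounded by $b=2\min(s,K_2\Delta)$ and has second moment at most $16\tau$. Take a maximal $\rho$-separated subset of $\mathcal B$, with $\rho=\sqrt{\tau/m}/K_2$. By comparing volumes, it has at most $(1+2\Delta/\rho)^p\le e^{H-u}$ points.

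Apply Lemma 2 with $x=yH$ at each of these points. Moving from any $\beta$ to the nearest one changes $Z_j$ by at most $4\sqrt{\tau/m}$. Hence, outside an event of probability $2pe^{H-u-yH}\le2pe^{-yu}$,
$$|Z_j(\beta)-Z_j(\beta_0)|\le y\big\{12\sqrt{\tau H/m}+b\min(2,H/m)\big\}\quad\text{for all }j,\beta.\tag{S.3}$$

*Noise.* Since $\mathbb E\exp\{\|\xi_t\|^2/(4\sigma^2)\}=2^{p/2}\le e^{H-u}$, we have $\|\xi_t\|\le2\sigma\sqrt{yH}$ outside an event of probability $e^{-yu}$.

Add (S.2), (S.3), and the bias in (S.1), multiply by $\sqrt p$, and add the noise bound. The total is at most $y\mathcal E$. The failure probability is at most $5pe^{-yu}\le\zeta e^{1-y}$, because $u\ge1$. ∎

**Proof of Corollary 1.** Write $s=\sqrt{m\kappa\tau}/a$. Since $\kappa\le1$, the five terms of $\mathcal E/r$ are at most
$$a,\qquad u/a,\qquad16\sqrt H,\qquad\min\big(2H/a,\ 4\omega\sqrt H\big),\qquad4\sqrt H/a.$$
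For (b), take $a=\sqrt H$ and use $1\le u\le H$. For (a), take $a=\lambda\ge\log2$. Then $4/\lambda\le6$ and $u/\lambda\le1+\log(5p)/\log2\le4\sqrt p\le4\sqrt H$. ∎

**Proof of Corollary 2.** Lemma 1 gives $\|h\|\le2s\sqrt{2p}/3=m\sigma\kappa/2$, so Proposition 1 gives privacy.

Since $\beta_t\in\mathcal B$, Theorem 1 gives
$$\mathbb E(\|e_t\|/\mathcal E-1)_+\le\int_1^\infty\zeta e^{1-y}\,dy=\zeta.$$
Markov's inequality, applied to the average of these variables over $t$, shows that $T^{-1}\sum_t\|e_t\|\le2\mathcal E$ with probability at least $1-\zeta$. Proposition 2 now gives (5.1), because $(K_1-\gamma_t^{-1})_+\le K_1^2\gamma_t/4$ and $\sum_{t<T}\gamma_t\le2\gamma\sqrt T$.

If $T=\lfloor cn^2/m^2\rfloor\ge1$, then $m^{-1/2}\le(2/c)^{1/4}T^{1/4}/\sqrt n$. Substituting this and $H=\tilde O(p\lambda)$ into Corollary 1 turns (5.1) into (1.3). ∎
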